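# The number of constraints in arc formulations of the Cardinality Constrained Multi-cycle Problem (CCMcP) and the Cardinality Constrained Cycles and Chains Problem (CCCCP)

Claude

*Autonomous unpublished manuscript*

**Abstract:** A kidney exchange programme selects vertex-disjoint cycles of at most $K$ arcs in a compatibility digraph and, when altruistic donors are present, chains of at most $L$ arcs. The natural integer programs use arc variables and enforce these limits by very large families of path constraints. Short cycles are allowed, so the subtour elimination constraints of the travelling salesman problem cannot replace them. We determine how many constraints such models need when no other variables are introduced.

For the CCMcP on the complete digraph with $n$ vertices, and all $3\le K<n$, we prove that the least number of inequalities that turns the degree and flow constraints into an exact binary model lies between $(cn)^{K-1}$ and $n^{K-1}$, where $c>0$ is an absolute constant. The lower bound allows arbitrary real coefficients. The upper bound is a new formulation, which for $K=3$ has one additional constraint per arc. For $K$ proportional to $n$, the answer is $2^{\Theta(n\log n)}$, whereas $2^{\Theta(n)}$ constraints suffice for the travelling salesman problem.

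For the CCCCP we consider complete instances with $p$ pairs, $3\le K<L<p$, and a number of altruistic donors at least proportional to $p$. Up to factors $2^{O(L)}$, the answer is $p^{K-1}+(p/L)^{L-1}$ with separate variables for cycle arcs and chain arcs, and $(Kp/L)^{L-1}$ with one variable per arc.

**Keywords:** Integer programming, kidney exchange, cardinality constrained cycles, relaxation complexity, even permutations

## 1 INTRODUCTION

This paper determines the size of the smallest exact arc formulations of the CCMcP and the CCCCP. Mak-Hau (2015) began the polyhedral study of both problems. That paper observed that their arc models have exponentially many constraints, and that the strong subtour elimination constraints of routing problems are mostly invalid for the CCMcP. It proposed lifted path constraints instead. This leaves a basic question: is the size of these models a defect of the known inequalities, or is it unavoidable?

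We show that a factor of about $n$ can be saved over the smallest cycle model in the literature, and that no choice of inequalities saves more than a further factor $2^{O(K)}$. The results are summarised below. The last two rows assume $3\le K<L<p$ and at least $\varepsilon p$ altruistic donors, for a fixed $\varepsilon>0$. Theorems 2 and 3 give bounds for wider ranges.

| Model on a complete instance | Constraints needed | Up to a factor | Theorem |
|---|---|---|---|
| CCMcP, $3\le K<n$ | $n^{K-1}$ | $2^{O(K)}$ | 1 |
| CCCCP, split variables | $p^{K-1}+(p/L)^{L-1}$ | $2^{O(L)}$ | 2 |
| CCCCP, one variable per arc | $(Kp/L)^{L-1}$ | $2^{O(L)}$ | 3 |

In the split model, a limit on chains costs roughly one constraint per vertex *set*, while a limit on cycles costs roughly one per *ordered* vertex set. This measures the price of losing subtour elimination. Throughout, $c$ and $C$ denote positive absolute constants that may change from one occurrence to the next.

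## 2 THE CARDINALITY CONSTRAINED MULTI-CYCLE PROBLEM

### 2.1 Related problems

Let $D=(V,A)$ be a digraph without loops. A feasible solution of the CCMcP is a collection of vertex-disjoint directed cycles, each with at most $K$ vertices. Vertices may be left unused, and a linear function of the selected arcs is maximised.

Jeroslow (1975) asked how many inequalities are needed to define a set of binary vectors. He showed that the vectors of even weight in $\{0,1\}^d$ need $2^{d-1}$. Kaibel and Weltge (2015) called the least number of facets of a polyhedron with a prescribed set of integer points its *relaxation complexity*. They proved that it is $2^{\Theta(n)}$ for the symmetric and asymmetric travelling salesman problems. Averkov et al. (2026) give a recent account of the subject.

Kaibel and Weltge use *hiding sets*, which are sets of infeasible points no two of which violate the same valid inequality. We also bound what one inequality can cut off. For the CCMcP, however, we do so by counting under a probability distribution on infeasible points.

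### 2.2 A brief review of the literature

Arc and cycle formulations go back to Roth et al. (2007) and Abraham et al. (2007). The original arc model has $O(n^{K+1})$ constraints. The survey of Barkel et al. (2025, Table 8) lists an arc model with $O(n^K)$ constraints for cycles, and one with $O(p^L)$ constraints on chain length for fixed $L$. Mak-Hau (2015, 2018) studied facets and further valid inequalities.

Polynomial size can be achieved with additional variables, as in Constantino et al. (2013) and Dickerson et al. (2016). We are not aware of an earlier lower bound on the number of constraints in the arc variables for either problem.

### 2.3 The arc formulation

Let $x_{ij}=1$ when arc $(i,j)$ is selected. For a path or arc set $\pi$, write $x(\pi)$ for the sum of its variables.

**Model 1** (The constraints of Roth et al. (2007)).

$$\sum_j x_{ij}\le 1,\qquad \sum_j x_{ij}=\sum_j x_{ji}\quad (i\in V),\qquad x\in\{0,1\}^A, \tag{1}$$

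$$x(\pi)\le K-1\quad\text{for every path }\pi\text{ with }K\text{ arcs.} \tag{2}$$

As in Mak-Hau (2015), we take $D$ to be complete, with $V=\{1,\dots,n\}$. The solutions of (1) are then the permutations of $V$, with fixed points representing unused vertices.

**Definition 1.** $\rho(n,K)$ is the least number of linear inequalities in $x$, with real coefficients, that together with (1) describe exactly the feasible solutions.

The relaxation complexity of the CCMcP lies between $\rho(n,K)$ and $\rho(n,K)+O(n^2)$.

For an inequality $\sum w_{ij}x_{ij}\le b$, we set $w_{ii}=0$ and call $w(\sigma)=\sum_i w_{i\sigma(i)}$ the *weight* of $\sigma$. The inequality is *valid* if all feasible solutions satisfy it. It *cuts off* $\sigma$ if $w(\sigma)>b$. A solution cut off by a valid inequality is strictly heavier than every feasible solution. We use this fact repeatedly.

## 3 THE SIZE OF ARC FORMULATIONS OF THE CCMcP

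**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $3\le K<n$,*

$$(cn)^{K-1}\le\rho(n,K)\le n^{K-1}.$$

Section 3.1 proves the upper bound. For the lower bound we consider solutions with one cycle on $K+1$ vertices. Section 3.2 shows that an inequality cuts off only $2^{O(K)}$ of the cyclic orders of a given vertex set. Sections 3.3–3.5 show that, when the other vertices carry random 2-cycles, it affects only $2^{O(K)}n^2$ vertex sets on average.

### 3.1 A smaller family of path elimination constraints

**Lemma 1.** *Let $K\ge3$. In Model 1, Constraints (2) can be replaced by*

$$\sum_{j\notin V(\pi)} j\,x_{i_{K-1}j}-\sum_{j\notin V(\pi)} j\,x_{ji_1}\le n\bigl(K-2-x(\pi)\bigr) \tag{3}$$

*for all paths $\pi=(i_1,\dots,i_{K-1})$ with $K-1$ vertices.*

**Proof.** Consider a feasible solution. If some arc of $\pi$ is unused, the right-hand side is at least $n$ and the left-hand side is at most $n$. Otherwise $\pi$ lies on a cycle with $K-1$ or $K$ vertices. In the first case both sums vanish, and in the second they are equal. Hence (3) is valid.

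Now let $(v_0,v_1,\dots)$ be a selected cycle with more than $K$ vertices, where $v_0$ has the smallest label. For $\pi=(v_1,\dots,v_{K-1})$, Constraint (3) reads $v_K-v_0\le0$, which is false. ∎

There are at most $n^{K-1}$ such paths. The lemma holds on any digraph, and for $K=3$ it uses one constraint per arc.

Large coefficients can be avoided at the cost of a factor $O(\log n)$. For each binary digit, let $J$ consist of the vertices outside $\pi$ whose label has that digit equal to one, and impose

$$x(\pi)+\sum_{j\in J}(x_{i_{K-1}j}-x_{ji_1})\le K-2.$$

The same proof applies, since some digit is one in $v_K$ and zero in $v_0$.

### 3.2 Inequalities that cut off permutations of one sign

In this subsection $w$ is any real $q\times q$ matrix, $w(\sigma)=\sum_iw_{i\sigma(i)}$, and $R=1000$.

We use the Local Lemma of Erdős and Lovász (1975) in its standard symmetric form. Suppose each of finitely many events has probability at most $\eta$ and is mutually independent of all but at most $\Delta$ of the others. If $e\eta(\Delta+1)\le1$, then with positive probability none occurs. Its use for finding even directed cycles is due to Alon and Linial (1989).

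**Lemma 2.** *Let $x$ be doubly stochastic, with all entries at most $1/R$. Then there are an even and an odd permutation, each of weight at least $\langle w,x\rangle$.*

**Proof.** By total unimodularity, the doubly stochastic matrices with entries at most $1/R$ form a polytope whose vertices have entries in $\{0,1/R\}$. We may assume that $x$ is a vertex.

Permuting columns preserves all signs or reverses all signs, so we may also assume that the identity has maximum weight. It serves as the even permutation. Assignment duality gives numbers $\alpha_i,\beta_j$ such that the costs $\gamma_{ij}=\alpha_i+\beta_j-w_{ij}$ are nonnegative and vanish on the diagonal. Every doubly stochastic $x'$ satisfies

$$\langle w,x'\rangle=w(\mathrm{id})-\langle\gamma,x'\rangle.$$

It therefore suffices to find a directed cycle of even length and cost at most $\langle\gamma,x\rangle$. That cycle, with all other points fixed, is the required odd permutation.

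Let $G$ have the arcs $(i,j)$ with $i\ne j$ and $x_{ij}=1/R$. Its in-degrees and out-degrees are 999 or 1000, and its total cost is $R\langle\gamma,x\rangle$. Colour its vertices independently and uniformly with five colours. By Hoeffding's inequality, a given vertex has fewer than 100 out-neighbours of some colour with probability at most $5e^{-20}$. Each such event depends on fewer than $10^6$ others, and $e\cdot5e^{-20}\cdot10^6<1$. So some colouring gives every vertex at least 100 out-neighbours of every colour.

For each of the ten pairs of colours, the arcs between the two classes form a bipartite digraph of minimum out-degree at least 100. Deleting a cycle lowers each out-degree by at most one, so this digraph contains 100 arc-disjoint cycles, all even. Altogether $G$ contains $R$ arc-disjoint even cycles. The cheapest has cost at most $\langle\gamma,x\rangle$. ∎

**Lemma 3.** *If all permutations in $\mathcal F=\{\sigma:w(\sigma)>b\}$ have the same sign, then $|\mathcal F|\le R^q$.*

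**Proof.** We use induction on $q$, the case $q=1$ being clear. Suppose $\mathcal F\neq\emptyset$, and let $x$ be the average of its permutation matrices. Then $\langle w,x\rangle>b$. By Lemma 2, some entry $x_{ij}$ exceeds $1/R$.

Delete row $i$ and column $j$. The members of $\mathcal F$ with $\sigma(i)=j$ become exactly the permutations of weight greater than $b-w_{ij}$ for the smaller matrix. Their signs are all multiplied by $(-1)^{i+j}$. There are at most $R^{q-1}$ of them, and they form more than a $1/R$ fraction of $\mathcal F$. ∎

**Corollary 1.** *For $q\ge2$, a linear system satisfied by all even $q\times q$ permutation matrices and by no odd one has at least $q!/(2R^q)$ inequalities.*

This is an analogue for permutations of Jeroslow's parity theorem. Cunningham and Wang (2004) and Hood and Perkinson (2004) showed that the convex hull of the even permutations has exponentially many facets. Corollary 1 applies to every polyhedron that separates the two signs.

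From now until the end of Section 3, put $k=K+1$.

**Corollary 2.** *Fix a set $S$ of $k$ vertices and a feasible solution on $V\setminus S$. A valid inequality cuts off at most $R^k$ of its extensions by a $k$-cycle on $S$.*

**Proof.** Every permutation of $S$ other than a $k$-cycle gives a feasible extension, and all $k$-cycles have the same sign. Apply Lemma 3. ∎

### 3.3 A random infeasible solution

In Sections 3.3 and 3.4 and in Lemma 7, assume $n\ge100k$. Put $m=\lfloor n/4\rfloor\ge n/5$. We generate an infeasible solution $\sigma$ as follows.

1. Choose a uniformly random matching $M$ of $m$ unordered pairs of vertices. Each pair becomes a 2-cycle of $\sigma$.
2. Let $U$ be the set of unmatched vertices. Let $Z$ consist of the $m$ lowest-numbered vertices of $U$, and put $W=U\setminus Z$. Thus $|W|\ge n/4$.
3. Choose a uniformly random $k$-set $S\subseteq W$, and a uniformly random directed cycle $\Gamma$ through $S$. Add $\Gamma$ to $\sigma$ and leave all remaining vertices unused.

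Now fix a valid inequality $w(\cdot)\le b$. The distribution of $\sigma$ does not depend on it. Write $d(u,v)=w_{uv}+w_{vu}$ for the weight of a 2-cycle. Let $\theta$ be the fourth smallest value of $d$ on $M$, counted with multiplicity. Define

$$H=\bigl\{\{u,v\}\subseteq U: u\neq v,\ d(u,v)<\theta\bigr\},\qquad h=\max\{k+1,\ |H|/n\}.$$

**Lemma 4.** $\mathbb E\,h^{k+1}\le9\,\bigl(10(k+1)\bigr)^{k+1}$.

**Proof.** Put $r=k+1$. After choosing $M$, choose $r$ further disjoint pairs in $U$, successively and uniformly. Let $\mathcal E$ be the event that all of them belong to $H$.

Condition on the resulting matching of $m+r$ pairs, and sort its pairs by $d$, breaking ties by a fixed rule. The new pairs form a uniformly random $r$-subset. At most three pairs of $M$ have value below $\theta$. So, if $\mathcal E$ occurs, the new pairs all lie in the first $r+3$ positions. Hence

$$\Pr(\mathcal E)\le\binom{r+3}{3}\Big/\binom{m+r}{r}\le 2^{r+3}(r/m)^r\le8(10r/n)^r.$$

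Next condition on an $M$ with $|H|\ge4rn$. At each of the $r$ steps, at least $|H|-2rn\ge|H|/2$ pairs of $H$ are available, out of at most $n^2/2$ pairs. Thus $\Pr(\mathcal E\mid M)\ge(h/n)^r$.

These matchings therefore contribute at most $8(10r)^r$ to $\mathbb E\,h^r$. For all other matchings, $h\le4r$. ∎

Choose four vertices $g_1,\dots,g_4\in Z$ with the fewest $H$-neighbours in $W$, and call them *hubs*. Let $X\subseteq W$ be the set of these neighbours. Then

$$|X|\le4|H|/m\le20h. \tag{4}$$

We define two kinds of lists, with ties broken by label.

- For $v\in W$, the list $\Lambda(v)$ contains the vertices $t\in W\setminus\{v\}$ in non-increasing order of $w_{tv}+\frac14\sum_{j=1}^4w_{g_jt}$.
- For distinct $v,v'\in W$, the list $\Lambda(v,v')$ contains the vertices $t\in W\setminus\{v,v'\}$ in non-increasing order of $w_{vt}+w_{tv'}$.

The objects $\theta$, $H$, $X$, the hubs and the lists depend only on $w$ and $M$. They do not depend on $S$ or $\Gamma$.

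### 3.4 Two exchange arguments

Write $u^+$ for the successor of $u$ on $\Gamma$.

**Definition 2.** A vertex $u\in S$ *leads* a list if at most three vertices of $W\setminus S$ precede it there. It is *free* if $u\notin X$ and $u$ does not lead $\Lambda(u^+)$.

**Lemma 5.** *If $\sigma$ is cut off, then $\Gamma$ has at most three free vertices.*

**Proof.** Suppose $u_1,\dots,u_4$ are free and occur in this cyclic order. Indices are taken modulo 4. Choose distinct $t_1,\dots,t_4\in W\setminus S$ such that $t_i$ precedes $u_i$ in $\Lambda(u_i^+)$. This is possible because each $i$ has at least four candidates.

For each $s\in\{0,1,2,3\}$, replace $\Gamma$ by the four cycles

$$g_{i+s}\to t_i\to u_i^+\to\cdots\to u_{i+1}\to g_{i+s}\qquad(i=1,\dots,4),$$

where the dots follow $\Gamma$. The segment from $u_i^+$ to $u_{i+1}$ omits three of the four free vertices. Each new cycle thus has at most $(k-3)+2=K$ vertices. The hubs and the $t_i$ were unused, so the new solution is feasible.

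Averaged over $s$, the change in weight is

$$\sum_{i=1}^4\Bigl(\tfrac14\sum_jw_{g_jt_i}+w_{t_iu_i^+}-w_{u_iu_i^+}+\tfrac14\sum_jw_{u_ig_j}\Bigr)\ \ge\ \sum_{i=1}^4\tfrac14\sum_jd(u_i,g_j)\ \ge\ 4\theta.$$

The first inequality holds because $t_i$ precedes $u_i$, and the second because $u_i\notin X$.

Choose $s$ with change at least $4\theta$. Then delete four 2-cycles of $M$ of weight at most $\theta$ each. The result is feasible and at least as heavy as $\sigma$, a contradiction. ∎

**Lemma 6.** *Suppose $\sigma$ is cut off, and let $u,v$ be distinct non-adjacent vertices of $\Gamma$. Then $\{u,v\}\in H$, or $u$ leads $\Lambda(v,u^+)$, or $v$ leads $\Lambda(u,v^+)$.*

**Proof.** Suppose not. Choose distinct $t,t'\in W\setminus S$ such that $t$ precedes $u$ in $\Lambda(v,u^+)$ and $t'$ precedes $v$ in $\Lambda(u,v^+)$. Replace $\Gamma$ by

$$v\to t\to u^+\to\cdots\to v\qquad\text{and}\qquad u\to t'\to v^+\to\cdots\to u.$$

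If $\Gamma$ has $a$ arcs from $u$ to $v$, then $2\le a\le K-1$. The new cycles have $a+1\le K$ and $k-a+1\le K$ vertices. The change in weight is

$$(w_{vt}+w_{tu^+})+(w_{ut'}+w_{t'v^+})-w_{uu^+}-w_{vv^+}\ \ge\ w_{vu}+w_{uv}\ \ge\ \theta.$$

Deleting one 2-cycle of $M$ of weight at most $\theta$ gives a contradiction as before. ∎

### 3.5 Counting the affected vertex sets

Given $M$, call a $k$-set $S\subseteq W$ *affected* if $\sigma$ is cut off for some cycle $\Gamma$ through $S$.

**Lemma 7.** *For every $M$, there are at most $18khn^2(1920h/k)^k$ affected sets.*

**Proof.** We encode an affected set $S$ for a decoder who knows $w$ and $M$. Fix a cycle $\Gamma$ through $S$ for which $\sigma$ is cut off.

The encoding first specifies a nonempty set $T\subseteq S$, whose vertices become *known*. To *read* a list, scan it until the fourth vertex outside $S$ is reached, and record:

- a 0 for each vertex outside $S$;
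- a 1 for each vertex of $S$ not yet known, which then becomes known;
- nothing for a vertex already known.

The decoder can follow this process from the recorded bits. Reading a list makes known every vertex of $S$ that leads it.

To *explore*, repeatedly read $\Lambda(v)$ for the lowest-numbered known vertex $v$ whose list has not been read, until none remains. This produces at most $k$ ones and $4k$ zeros. After padding, there are at most $2^{5k}$ possible strings.

If $u\notin X$ is not free and $u^+$ is known, exploration makes $u$ known. Going backwards along $\Gamma$, we obtain:

> (∗) If the known set is nonempty and contains $S\cap X$ and all free vertices, then exploration recovers $S$.

We always include $S\cap X$ in $T$. By (4), and since $20h\ge k$, the number of choices for $S\cap X$ is at most $B=(60h/k)^k$.

[Case 1: at most two free vertices.] Add to $T$ two vertices of $S$ that include all the free ones. By (∗), this case accounts for at most $Bn^22^{5k}$ sets.

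By Lemma 5, in the remaining cases there are exactly three free vertices. Since $k\ge4$, two of them, $u$ and $v$, are non-adjacent on $\Gamma$. Call the third $f$.

[Case 2: $\{u,v\}\in H$.] Add $u,v,f$ to $T$. This accounts for at most $B|H|n2^{5k}\le Bhn^22^{5k}$ sets.

[Case 3: $\{u,v\}\notin H$.] By Lemma 6 and symmetry, assume that $u$ leads $\Lambda(v,u^+)$. Add only $v$ and $f$ to $T$, and explore.

Walking forward from $u^+$, we reach a vertex of $T$ no later than $v$, and hence before $u$. The vertices passed before reaching $T$ are neither free nor in $X$. So exploration makes $u^+$ known.

Now specify the ordered pair $(v,u^+)$ among the known vertices, in at most $k^2$ ways, and read $\Lambda(v,u^+)$. This makes $u$ known. Resume the exploration, which recovers $S$ by (∗). The extra list adds four zeros, so this case accounts for at most $Bn^2k^22^{5k+4}$ sets.

The total is at most $32^kBn^2(1+h+16k^2)\le18khn^2\,32^kB$. ∎

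**Proof of Theorem 1.** The upper bound is Lemma 1. For the lower bound we use $k\le2(K-1)$ to absorb factors $C^k$.

[Case $n<100k$] Fix $k$ vertices and leave all others unused. Each of the $K!$ cycles through these vertices must be cut off. By Corollary 2,

$$\rho(n,K)\ge K!/R^k\ge(K/e)^K/R^k\ge(cn)^{K-1}.$$

[Case $n\ge100k$] Fix a valid inequality. Given $M$, the cycle $\Gamma$ is uniform among

$$|W|(|W|-1)\cdots(|W|-k+1)/k\ \ge\ (n/5)^k/k$$

cycles. By Corollary 2, each affected set supports at most $R^k$ cycles for which $\sigma$ is cut off. Lemmas 7 and 4 give

$$\Pr(\sigma\text{ is cut off})\le k\Bigl(\frac{5R}{n}\Bigr)^k\cdot18kn^2\Bigl(\frac{1920}{k}\Bigr)^k\,\mathbb E\,h^{k+1}\le C^kn^{2-k}.$$

Every outcome $\sigma$ satisfies (1) and is infeasible, so some inequality of an exact formulation cuts it off. By the union bound, there are at least $C^{-k}n^{k-2}\ge(cn)^{K-1}$ inequalities. ∎

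## 4 THE CARDINALITY CONSTRAINED CYCLES AND CHAINS PROBLEM

Let $N\ne\emptyset$ be the set of altruistic donors and $P$ the set of $p$ pairs. In a complete instance, the arcs are all $(i,j)$ with $i\in N\cup P$, $j\in P$ and $i\ne j$. A chain is a path starting in $N$. A feasible solution consists of vertex-disjoint cycles with at most $K$ arcs and chains with at most $L$ arcs.

**Model 2** (Split variables). Binary variables $x$ select cycle arcs within $P$, and binary variables $y$ select chain arcs. The basic constraints are

$$\sum_jy_{sj}\le1\quad(s\in N),$$

$$\sum_j(x_{ji}+y_{ji})\le1,\qquad\sum_jx_{ij}=\sum_jx_{ji},\qquad\sum_jy_{ij}\le\sum_jy_{ji}\quad(i\in P).$$

This follows the SPLIT model of Mak-Hau (2015), with the vertex capacity imposed on entering arcs. Further constraints must exclude long $x$-cycles, long chains and all $y$-cycles.

**Model 3** (One variable per arc). Binary variables $z$ select all arcs. The basic constraints are

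$$\sum_jz_{sj}\le1\quad(s\in N),\qquad\sum_jz_{ij}\le\sum_jz_{ji}\le1\quad(i\in P).$$

Further constraints must exclude long cycles and long chains.

Let $\rho_{\rm split}$ and $\rho_{\rm single}$ be the least numbers of further inequalities that make the respective models exact.

Both upper bounds use the following variants of the subtour and capacity constraints of vehicle routing. For $S\subseteq P$, let $\delta(S)$ be the set of arcs between $S$ and $P\setminus S$, in either direction.

**Lemma 8.** *Let $L\ge2$. Let $\xi=y$ in Model 2, or let $\xi=z$ in Model 3 with $K<L$. Let $F$ be a set of arcs within a nonempty set $S\subseteq P$ such that no feasible $\xi$ contains a cycle in $F$. Then the following are valid:*

$$\xi(F)\le|S|-1, \tag{5}$$

$$3\xi(F)+\xi(\delta(S))\le3L-5\qquad\text{if }|S|=L-1. \tag{6}$$

**Proof.** The selected arcs of $F$ partition $S$ into $r\ge1$ paths, counting isolated vertices. Hence $\xi(F)=|S|-r$ and $\xi(\delta(S))\le2r$. This proves (5), and it proves (6) when $r\ge2$.

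If $r=1$, then (6) can fail only when $\xi(\delta(S))=2$. The path would then lie in a chain with at least $L+1$ pairs, or in a $\xi$-cycle with at least $L$ vertices. Neither is feasible. ∎

Suppose $\xi$ contains a chain with more than $L$ arcs, or a cycle with at least $L-1$ vertices. Take $L-1$ consecutive pairs as $S$, starting from the second pair in the case of a chain. If $F$ contains the selected arcs within $S$, then (6) is violated. A shorter cycle violates (5) when $S$ is its vertex set and $F$ contains its arcs.

**Theorem 2.** *Let $3\le K<p$ and $2\le L<p$, and put $m=\min\{|N|,\lfloor(p-2)/(L-1)\rfloor\}$. Then*

$$\max\{(cp)^{K-1},\ m^{L-1}\}\le\rho_{\rm split}\le p^{K-1}+\Bigl(\frac{ep}{L-1}\Bigr)^{L-1}.$$

In particular, the two terms are tight up to factors $2^{O(K)}$ and $2^{O(L)}$ whenever $|N|=\Omega(p/L)$.

**Proof.** [Upper bound] Use (3) for $x$. For $y$, let $F$ consist of all arcs within $S$. Use (5) for $2\le|S|\le L-2$ and (6) for $|S|=L-1$. By the preceding paragraph this is exact. The number of sets $S$ is at most $\sum_{j\le L-1}\binom pj\le(ep/(L-1))^{L-1}$.

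[Lower bound] Setting $y=0$ gives the first term, by Theorem 1.

For the second, take donors $s_1,\dots,s_m$, two pairs $f,g$, and disjoint sets $V_1,\dots,V_{L-1}$ of $m$ further pairs each. Put $V_0=\{f,s_2,\dots,s_m\}$. Consider solutions with $x=0$ whose chain arcs are:

- the arc $(s_1,f)$;
- a perfect matching from $V_{j-1}$ to $V_j$, for each $1\le j\le L-1$;
- one arc from $V_{L-1}$ to $g$.

Such a solution is infeasible exactly when $g$ lies on the chain of $s_1$. For every $(v_1,\dots,v_{L-1})\in V_1\times\dots\times V_{L-1}$, fix one such solution containing the chain $s_1,f,v_1,\dots,v_{L-1},g$. Put $v_0=f$.

Given a valid inequality, choose a maximum-weight perfect matching $\mu_j$ from $V_{j-1}$ to $V_j$ for each $j$. Suppose one of the fixed solutions is cut off and $\mu_j(v_{j-1})\ne v_j$. Substituting $\mu_j$ for its $j$th matching diverts the chain of $s_1$ away from $g$. This gives a feasible solution that is at least as heavy, a contradiction.

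Thus $v_j=\mu_j(v_{j-1})$ for all $j$. Each inequality therefore cuts off at most one of the $m^{L-1}$ solutions. ∎

**Theorem 3.** *Let $2\le K<L<p$, and put $q=\min\{p,|N|+L\}$. Then*

$$(cKq/L)^{L-1}\le\rho_{\rm single}\le(CKp/L)^{L-1}.$$

**Proof.** [Upper bound] Take $S\subseteq P$ with $1\le|S|\le L-1$, and a colouring $\chi:S\to\{0,\dots,2K\}$. Let $F$ contain the arcs $(i,j)$ within $S$ for which either $\chi(j)=\chi(i)+1$, or $\chi(i)\ge K$ and $\chi(j)=0$. Every cycle in $F$ has more than $K$ vertices, so Lemma 8 applies. Impose (5) if $|S|\le L-2$, and (6) if $|S|=L-1$, for all $S$ and $\chi$.

Every path lies in some such $F$, by colouring its positions modulo $K+1$. So does every cycle with more than $K$ vertices: divide it into segments of between $K+1$ and $2K+1$ vertices, and colour each segment $0,1,2,\dots$. The model is therefore exact. It has at most $\bigl((2K+1)ep/(L-1)\bigr)^{L-1}$ further constraints.

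[Lower bound] Use only $q\ge L+1$ of the pairs, and fix a donor $s$. For each set $S$ of $L+1$ of these pairs, fix one-arc chains from distinct donors other than $s$ to the remaining $q-L-1$ pairs. Add a chain $s,v_1,\dots,v_{L+1}$ through $S$, in any order. This gives $q(q-1)\cdots(q-L)\ge(q/e)^{L+1}$ infeasible solutions. Fix a valid inequality with coefficients $w$.

*Vertex sets.* For each pair $v$, list the other $q-1$ pairs $t$ in non-increasing order of $w_{tv}$. In a solution that is cut off, each $v_j$ with $2\le j\le L$ precedes every pair outside $S$ in the list of $v_{j+1}$.

Indeed, suppose $t\notin S$ came earlier. Replace $(v_j,v_{j+1})$ by $(t,v_{j+1})$. The two modified chains have $j\le L$ and $L+2-j\le L$ arcs, and the weight does not decrease, a contradiction.

Encode $S$ as in Lemma 7, starting from $\{v_1,v_{L+1}\}$. This time, stop reading each list at its first pair outside $S$, or at its end. At most $L+1$ ones and $L+1$ zeros are recorded. Hence at most $q^24^{L+1}$ sets $S$ occur in solutions that are cut off.

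*Orders.* Fix $S$. Call position $L+1$, and all positions divisible by $K+1$, *separators*; the donor $s$ occupies position 0. Between consecutive separators is a *block* of $j\le K$ positions. Partition the orders of $S$ into classes by fixing the vertex at each separator and the vertex set of each block.

Consider a block with vertex set $Q$, where $|Q|=j\ge1$, between separator vertices $u$ and $v$. Interpret a permutation of $Q\cup\{*\}$ as a set of arcs, where $*$ means $u$ as a tail and $v$ as a head. Fixed points in $Q$ are unused vertices.

The $(j+1)$-cycles correspond to the $j!$ orders of the block. Every other permutation shortens the chain and creates only cycles with at most $K$ vertices, so it makes the whole solution feasible. In a solution that is cut off, the order of this block must therefore be heavier than all those other permutations. By Lemma 3, at most $R^{j+1}$ orders have this property. This bound is trivial for $j=0$.

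We have $j!\ge K^je^{-K}\ge K^{j+1}(2e)^{-K}$. The numbers $j+1$ sum to $L+1$ over the blocks, and there are at most $2(L+1)/K$ blocks. In each class, the fraction of orders that are cut off is thus at most

$$\prod_{\text{blocks}}\frac{R^{j+1}}{j!}\le\Bigl(\frac{30R}{K}\Bigr)^{L+1}.$$

Combining the two counts,

$$\rho_{\rm single}\ge\frac{(q/e)^{L+1}}{q^2\,4^{L+1}(L+1)!\,(30R/K)^{L+1}}\ge(cKq/L)^{L-1}.\qquad∎$$

When $|N|=\Omega(p)$, the bounds of Theorem 3 agree up to $2^{O(L)}$. Comparing with Theorem 2, splitting the variables reduces the chain term by a factor $K^{L-1}$, again up to $2^{O(L)}$.

## 5 FUTURE RESEARCH DIRECTIONS

Theorem 1 determines the exponent of $n$ for every $K\ge3$, but we have not optimised the constant $c$. It would be interesting to know whether $\rho(n,K)$ is smaller than $n^{K-1}$ by a factor exponential in $K$. The chain bounds also leave a gap when altruistic donors are very scarce.

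Our lower bounds concern complete instances, and hence the worst case over all compatibility digraphs. On a sparse or random digraph, Lemma 1 uses one constraint per path with $K-2$ arcs. We do not know when this is close to optimal.

Finally, the results measure the size of exact models. They do not address the strength of the linear relaxation or the cost of separation. The computational value of Constraints (3), particularly for $K=3$ and $K=4$, remains to be tested.
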